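\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amsfonts,amsthm,amssymb,bm}

\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Sharp Activation Conditions and Time Bounds for the Equilibration of Coordinating Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinating populations are known to equilibrate almost surely when activations are independent and every activation probability stays above a positive constant. We determine how fast this lower bound may vanish. For $n\geq3$ agents and a nonincreasing lower bound $K_t$, almost sure equilibration is guaranteed for all coordinating populations and all independent activation sequences if and only if $\sum_t K_t^{\lfloor (n-1)/2\rfloor}=\infty$. If activations may depend on the past, the exact condition is $\sum_t K_t^{\lfloor n/2\rfloor}=\infty$. We then bound the delay that a biased activation sequence can cause. If the activation probability of each agent $i$ stays between $c_i>0$ and $\Lambda c_i$, the expected equilibration time is at most $440n^2\Lambda^n/\min_i c_i$, even when an adversary sets the probabilities after observing the whole past. For equal $c_i$ and large $n$, the worst case is of order $n^3\Lambda^{\Theta(n)}$, with or without independence. It is therefore polynomial in $n$ exactly when $\Lambda=1+O(\log n/n)$.
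\end{abstract}
\begin{IEEEkeywords}
Decision-making dynamics, coordinating populations, monotone Boolean networks, activation sequences, equilibration, convergence time.
\end{IEEEkeywords}

\section{Introduction}
Individuals who adopt a technology or follow a convention rarely reconsider their decisions at fixed rates. Some lose interest over time, and others are prompted by what their peers have just done. Timing matters even when everyone is inclined to follow the others, because opposite decisions can chase each other around a network forever. How much randomness in the timing is needed for the population to settle? And how long can biased timing keep it unsettled?

Sakhaei, Maleki, and Ramazi \cite{SMR} introduced \emph{coordinating populations}, a class that includes mixed networks of best-responders and imitators playing binary coordination games. Their main theorem states that such a population almost surely equilibrates if the activations are independent and each agent is activated at each time with probability at least some constant $K>0$. The proof waits for one particular sequence of $\Theta(n^3)$ activations, where $n$ is the number of agents. They also showed that some deterministic sequences prevent equilibration. For mixed networks on sparse trees, Hasheminejad and Ramazi \cite{HR} later proved that it suffices to activate every agent infinitely often.

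With two choices, coordinating populations are the \emph{monotone Boolean networks}. For these, Aracena \emph{et al.} \cite{AGRS} had constructed a universal equilibrating sequence of cubic length. Melliti \emph{et al.} \cite{MRRS} had shown that from every state some equilibrium is reachable within $n$ switches, which bounds the expected equilibration time by $nK^{-n}$. Precise times are known for particular dynamics, such as some elementary cellular automata under uniform activation \cite{FMST} and monotone rules applied to random samples of the population \cite{Mossel}. Summability conditions on vanishing probabilities or weights have been obtained for averaging dynamics \cite{SAJ,SJJ}.

We strengthen the theorem of \cite{SMR} in both its hypothesis and its conclusion. First, for $n\geq 3$, we replace the constant $K$ by a nonincreasing sequence $K_t$ and find the necessary and sufficient condition for the theorem to survive (Theorem~\ref{th:threshold}). The condition is $\sum_tK_t^{\lfloor(n-1)/2\rfloor}=\infty$, and the exponent becomes $\lfloor n/2\rfloor$ if independence is dropped as well. Second, suppose that each activation probability is at least $K$ and varies within a factor $\Lambda$, in any way that depends on time and on the past. We prove that the expected equilibration time is then at most $440n^2\Lambda^n/K$ (Theorem~\ref{th:time}). A ring of agents shows that the factor $n^2/K$ is optimal, that $\Lambda^n$ cannot be replaced by $\Lambda^{cn}$ for any $c<1/2$, and that an exponent linear in $n$ is needed even for independent activations. The proof compares the actual dynamics with dynamics that favor one choice, using an inequality between the two orders in which opposite revisions can be made.

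\section{Coordinating populations}
We use the model of \cite{SMR}. The agents $\N=\{1,\dots,n\}$, where $n\geq3$ throughout, make choices from a finite set $\C$, and the \emph{state} $\x\in\C^n$ lists their choices. Agent $i$ has a \emph{revision protocol} $f_i:\C^n\to\C$, and she is \emph{satisfied} at $\x$ if $f_i(\x)=x_i$. Let $F_i\x$ be the state obtained from $\x$ by replacing $x_i$ with $f_i(\x)$. Given an initial state $\x(0)$ and a random \emph{activation sequence} $(A_t)_{t\geq0}$ of agents, the state evolves by
\[
\x(t+1)=F_{A_t}\x(t).
\]
The \emph{equilibration time} $T$ is the first time at which all agents are satisfied, and the population \emph{equilibrates} if $T<\infty$. The \emph{activation probabilities} are
\[
p_t(i)=P(A_t=i\mid A_0,\dots,A_{t-1}).
\]
They may depend on the past, and hence on the current state. We call the sequence \emph{independent} if the $A_t$ are mutually independent, in which case the $p_t(i)$ are deterministic.

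For states $\y,\z$, let $\K(\z,\y)=\{z_j\mid j\in\N,\ z_j\neq y_j\}$.
\begin{definition}[Coordinating population \cite{SMR}]
A population is \emph{coordinating} if for all $i\in\N$ and $\y,\z\in\C^n$,
\begin{equation}\label{eq:coord}
f_i(\z)\in\{f_i(\y)\}\cup\K(\z,\y).
\end{equation}
\end{definition}

A population is \emph{binary} if $\C=\{0,1\}$. We order binary states entrywise and call a function $h$ \emph{increasing} if $\y\leq\z$ implies $h(\y)\leq h(\z)$. In the binary case, \eqref{eq:coord} says that $f_i(\y)>f_i(\z)$ is possible only if $\y\not\leq\z$. So a binary population is coordinating exactly when every $f_i$ is increasing. The general case reduces to this one.

\begin{lemma}\label{lem:binary}
To every coordinating population and initial state correspond finitely many binary coordinating populations on $\N$, with initial states, whose equilibration times $T_S$ under the same activation sequence satisfy
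\[
T=\max_ST_S,\qquad E[T]\leq2\max_SE[T_S].
\]
\end{lemma}
\begin{IEEEproof}
Suppose that $\z$ is obtained from $\y$ by changing one entry from $\mathtt A$ to $\mathtt B$. Applying \eqref{eq:coord} in both directions shows that either $f_i(\y)=f_i(\z)$, or $f_i(\y)=\mathtt A$ and $f_i(\z)=\mathtt B$.

Let $\pi_S$ be the indicator function of a nonempty proper subset $S\subset\C$, applied entrywise to states. By the above, changing an entry within $S$ or within its complement leaves $\pi_S(f_i(\x))$ unchanged, and moving an entry into $S$ cannot decrease it. Hence $\pi_S(f_i(\x))$ is an increasing function of $\pi_S(\x)$, and $\pi_S(\x(t))$ is the trajectory of a binary coordinating population. Let $T_S$ be its equilibration time, and put $T_\emptyset=T_\C=0$.

Clearly $T_S\leq T$. If $T>t$, then $x_i(t)\neq f_i(\x(t))$ for some $i$, and half of all subsets $S$ separate these two choices. For those subsets, $T_S>t$. Thus $T=\max_ST_S$ and $P(T>t)\leq2^{1-|\C|}\sum_SP(T_S>t)$. Summing over $t$ completes the proof.
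\end{IEEEproof}

For a binary state $\x$, write $w(\x)=\sum_ix_i$ and
\[
\U(\x)=\{i\mid f_i(\x)>x_i\},\quad \D(\x)=\{i\mid f_i(\x)<x_i\}.
\]
These are the agents who tend to switch \emph{upward} and \emph{downward}. We call $\x$ \emph{one-sided} if at least one of the two sets is empty. The next lemma is the familiar argument behind the reachability result of \cite{MRRS}.

\begin{lemma}\label{lem:onesided}
In a binary coordinating population:
\begin{enumerate}
\item[(i)] Once the state is one-sided, it remains so, and at most $n$ further switches occur.
\item[(ii)] For every state $\x$ and each $\mathtt A\in\{0,1\}$, there is a list of distinct agents, all choosing $\mathtt A$ at $\x$, whose activation in order leads from $\x$ to a one-sided state.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $j\in\U(\x)$ and $i\in\D(F_j\x)$. Then $f_i(\x)\leq f_i(F_j\x)=0$, so $i\neq j$ and $i\in\D(\x)$. Thus, if $\D$ is empty, it stays empty and all switches are upward. The case of empty $\U$ is symmetric, which proves (i). For (ii) with $\mathtt A=0$, keep activating a member of the current set $\U$ until it is empty. For $\mathtt A=1$, use $\D$.
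\end{IEEEproof}

All of our lower bounds use the population of \cite[Example~4]{SMR}, with its orientation reversed.

\begin{example}[The ring]\label{ex:ring}
Read the agents' labels modulo $n$, and let $\C=\{0,1\}$ and $f_i(\x)=x_{i-1}$. For integers $a\leq b\leq a+n$, denote by $[a,b)$ the state in which exactly the agents $a,\dots,b-1$ choose $1$. The state keeps this form: each of the two \emph{fronts} $a$ and $b$ increases by one when the agent with that label is active, and otherwise stays in place. The state is an equilibrium if and only if $b-a\in\{0,n\}$. In all other cases, agents $a$ and $b$ are the only unsatisfied ones.
\end{example}

\section{Convergence}
We first allow the activation probabilities to vanish.
\begin{assumption}\label{as:floor}
For a given sequence $1/n\geq K_0\geq K_1\geq\cdots$ of positive numbers, $p_t(i)\geq K_t$ almost surely for all $i$ and $t$.
\end{assumption}
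The setting of \cite{SMR} is that of an independent sequence and constant $K_t$. Define
\[
m=\lfloor n/2\rfloor,\qquad k=\lfloor(n-1)/2\rfloor.
\]

\begin{lemma}\label{lem:block}
Consider a binary coordinating population under Assumption~\ref{as:floor}. Given $A_0,\dots,A_{s-1}$, the state $\x(s+n)$ is one-sided with probability at least $K_{s+n}^m$. If the sequence is independent, this probability is also at least $K_{s+n}^k/n$.
\end{lemma}
\begin{IEEEproof}
Put $\kappa=K_{s+n}$. One of the two choices is held by at most $m$ agents, so the first claim follows from Lemma~\ref{lem:onesided}. For odd $n$, it implies the second. So let $n=2m$ and $k=m-1$, and let the sequence be independent.

If $w(\x(t))\neq m$ at some time $t\in[s,s+m]$, then Lemma~\ref{lem:onesided} provides a list of length at most $k$, which is activated next with probability at least $\kappa^k$. We may thus assume $w(\x(s))=m$.

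Let $t^*=s+m-1$, and pick an agent $i^*$ with $p_{t^*}(i^*)\geq1/n$. Take the list in Lemma~\ref{lem:onesided}(ii) for the state $\x(s)$ and the choice $x_{i^*}(s)$. If its length is at most $k$, we are done. Otherwise, it consists of all $m$ agents with that choice, so it contains $i^*$, say in position $j$. Put $s'=t^*-j+1\in[s,s+m-1]$.

If one of $A_s,\dots,A_{s'-1}$ causes a switch, then $w\neq m$ immediately after the first such switch, and the previous observation applies. If none does, then $\x(s')=\x(s)$. The activations $A_{s'},\dots,A_{s'+m-1}$ then match the list with probability at least $\kappa^{m-1}/n$, because $i^*$ is needed precisely at time $t^*$. In both cases, $\x(s+n)$ is one-sided with conditional probability at least $\kappa^k/n$.
\end{IEEEproof}

The next two lemmas show that neither exponent can be lowered. We say that agent $j$ is \emph{favored} at time $t$ if $p_t(j)=1-(n-1)K_t$ and $p_t(i)=K_t$ for all $i\neq j$.

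\begin{lemma}\label{lem:adaptive}
There is an activation sequence satisfying Assumption~\ref{as:floor} under which the ring started at $[0,m)$ has the following properties.
\begin{enumerate}
\item[(i)] If $\sum_tK_t^m<\infty$, then $P(T=\infty)>0$.
\item[(ii)] If $K_t\equiv K$ and $\Lambda=1/K-n+1$, then $E[T]\geq\Lambda^{m-1}/(2K)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
At the state $[a,b)$, let $\rho=m-\min\{b-a,\,n-b+a\}$. Initially $\rho=0$, and equilibrium means $\rho=m$. When $0<\rho<m$, the switch of one unsatisfied agent raises $\rho$ by one, and that of the other lowers it by one. Favor the latter. When $\rho\in\{0,m\}$, favor a satisfied agent, who exists since $n\geq3$.

For (i), choose $t_0$ such that $(n-1)K_{t_0}\leq1/2$ and
\[
\eta=2\sum_{t\geq t_0}(2K_t)^m<1.
\]
Let $Z_t=(2K_t)^{m-\rho(t)}$ for $t\geq t_0$. As $K_t$ is nonincreasing, $Z_{t+1}\leq(2K_t)^{m-\rho(t+1)}$. If $0<\rho(t)<m$, the conditional expectation of $Z_{t+1}-Z_t$ is therefore at most
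\[
Z_t\Big[K_t\Big(\frac1{2K_t}-1\Big)-\frac12(1-2K_t)\Big]=0.
\]
It is at most $2K_t(2K_t)^{m-1}$ if $\rho(t)=0$, and it is zero if $\rho(t)=m$. With positive probability, no switch occurs before $t_0$. Conditionally on this event, $P(T\leq t)\leq E[Z_t]\leq\eta$ for all $t\geq t_0$, which proves (i).

For (ii), $\rho$ is a birth--death chain. Let $e_j$ be its expected passage time from $j$ to $j+1$. Then $e_0\geq1/(2K)$, and conditioning on the first step gives $e_j=1/K+\Lambda e_{j-1}$ for $0<j<m$. Hence $E[T]\geq e_{m-1}\geq\Lambda^{m-1}/(2K)$.
\end{IEEEproof}

An independent sequence cannot react to the state. It can, however, move both fronts on a timetable, so that a front that runs ahead waits for the timetable to catch up.

\begin{lemma}\label{lem:independent}
There is an independent activation sequence satisfying Assumption~\ref{as:floor} under which the ring started at $[0,k)$ has the following properties.
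\begin{enumerate}
\item[(i)] If $\sum_tK_t^k<\infty$, then $P(T=\infty)>0$.
\item[(ii)] If $K_t\equiv K$, then $P(T\leq t)\leq C_n(t+1)K^k$ for all $t$, where $C_n$ depends only on $n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Divide time into rounds $j=0,1,\dots$ of $2k$ steps. Favor agent $j+k$ in the first half of round $j$ and agent $j$ in the second half. Call a step a \emph{slip} if the active agent is not the favored one. Say that round $j$ has \emph{lead at most $\lambda$} if, at its start, both $a-j$ and $b-j-k$ lie in $[0,\lambda]$.

Suppose that round $j$ has lead at most $\lambda$ and contains $\sigma$ slips, where $\lambda+\sigma\leq k-1$. We claim that round $j+1$ has lead at most
\begin{equation}\label{eq:lead}
\max\{\lambda-1,0\}+\sigma.
\end{equation}
Indeed, the slips cannot bring $a$ to $j+k$ during the first half, and neither front can get beyond $j+2k<j+n$ during the round. So the only moves not caused by slips are that of $a$ from $j$ to $j+1$ and that of $b$ from $j+k$ to $j+k+1$. Moreover, each half contains a step that is not a slip, so neither front ends the round at the starting point of these moves. At the end of the round, $a-j$ and $b-j-k$ thus lie in $[1,\max\{\lambda,1\}+\sigma]$, which gives \eqref{eq:lead}.

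Let $W=2k^3$, and call time $t$ \emph{bad} if at least $k$ slips occur in $[t,t+W)$. By the union bound,
\begin{equation}\label{eq:bad}
P(t\text{ is bad})\leq C_nK_t^k,\qquad C_n=\binom Wkn^k.
\end{equation}
Suppose that a round with lead zero starts at a time that is not bad. The $k^2$ rounds beginning with it contain at most $k-1$ slips in total. By induction, \eqref{eq:lead} applies to each of them, and the lead never exceeds the number of these slips that have already occurred. Split these rounds into $k$ groups of $k$ consecutive rounds. One group has no slip, and by \eqref{eq:lead} the round following it has lead zero again.

Consequently, if none of the times $0,\dots,t$ is bad, some round starting after $t$ has lead zero. At its start $b-a=k$, so $T>t$. Together with \eqref{eq:bad}, this proves (ii).

For (i), choose $t_0$ with $C_n\sum_{t\geq t_0}K_t^k<1$. The events that no slip occurs before $t_0$ and that no time $t\geq t_0$ is bad are independent and have positive probabilities. On their intersection no time is bad, so $T=\infty$.
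\end{IEEEproof}

\begin{theorem}[Exact activation conditions]\label{th:threshold}
Fix $n\geq3$ and a sequence $(K_t)$ as in Assumption~\ref{as:floor}.
\begin{enumerate}
\item[(i)] Every coordinating population of $n$ agents almost surely equilibrates, from every initial state and under every independent activation sequence satisfying Assumption~\ref{as:floor}, if and only if
\[
\sum_{t=0}^\infty K_t^{\lfloor(n-1)/2\rfloor}=\infty.
\]
\item[(ii)] The same holds for all activation sequences satisfying Assumption~\ref{as:floor}, independent or not, if and only if
\[
\sum_{t=0}^\infty K_t^{\lfloor n/2\rfloor}=\infty.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Necessity follows from Lemmas~\ref{lem:independent} and~\ref{lem:adaptive}. For sufficiency, we may take the population to be binary by Lemma~\ref{lem:binary}. Let $\ell=k$ in case (i) and $\ell=m$ in case (ii). Since $K_t$ is nonincreasing, $\sum_{j\geq1}K_{jn}^\ell=\infty$. By Lemma~\ref{lem:block}, the probability of never reaching a one-sided state is at most $\prod_{j\geq1}(1-K_{jn}^\ell/n)=0$. Hence, by Lemma~\ref{lem:onesided}, the state is almost surely eventually constant. Also $\sum_tK_t=\infty$, so almost surely every agent is active infinitely often. The final state is therefore an equilibrium.
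\end{IEEEproof}

Constant $K_t$ in part (i) gives \cite[Theorem~1]{SMR}. For $K_t=(t+1)^{-\alpha}/n$ with $\alpha\geq0$, the conditions read $\alpha\leq1/k$ and $\alpha\leq1/m$. So dependence on the past changes the threshold exactly when $n$ is even. The same exponents govern the time to equilibrium.

\begin{corollary}
Fix $n\geq3$ and let $K_t\equiv K$. As $K\to0$, the supremum of $E[T]$ over coordinating populations, initial states, and activation sequences satisfying Assumption~\ref{as:floor} is $\Theta(K^{-m})$. Over independent sequences, it is $\Theta(K^{-k})$.
\end{corollary}
\begin{IEEEproof}
Outside equilibrium, the expected wait for a switch is at most $1/K$. Lemmas~\ref{lem:binary}--\ref{lem:block} thus give the upper bounds $2(nK^{-m}+n/K)$ and $2(n^2K^{-k}+n/K)$. Parts (ii) of Lemmas~\ref{lem:adaptive} and~\ref{lem:independent} give the lower bounds.
\end{IEEEproof}

\section{Convergence time}
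Since $K\leq1/n$, the bounds above are at least $n^{k}$ however mild the bias is. For large populations, we measure instead how much each activation probability can vary.

\begin{assumption}\label{as:bias}
There are constants $c_1,\dots,c_n>0$ and $\Lambda\geq1$ such that $c_i\leq p_t(i)\leq\Lambda c_i$ almost surely for all $i$ and $t$. We write $K=\min_ic_i$.
\end{assumption}

This is a semi-random source in the spirit of Santha and Vazirani \cite{SV}; see also the controlled random walks of \cite{ABKLP}. Every sequence with $p_t(i)\geq K$, and hence every sequence allowed in \cite[Theorem~1]{SMR}, satisfies the assumption with $c_i=K$ and $\Lambda=1/K-n+1$.

\subsection{Upper bound}
In the next three lemmas, the population is binary and coordinating. We split each revision into two parts: $U_i\x$ and $D_i\x$ are obtained by replacing $x_i$ with $\max\{x_i,f_i(\x)\}$ and $\min\{x_i,f_i(\x)\}$, respectively. Both maps preserve the order of states. For $h:\{0,1\}^n\to\mathbb R$, define
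\begin{align*}
L^+h(\x)&=\sum_ic_i\,[h(U_i\x)-h(\x)],\\
L^-h(\x)&=\sum_ic_i\,[h(D_i\x)-h(\x)].
\end{align*}
For $\alpha,\beta>0$, the operator $\alpha L^++\beta L^-$ generates the continuous-time Markov chain in which an unsatisfied agent $i$ switches upward at rate $\alpha c_i$ or downward at rate $\beta c_i$. In this chain, an extra upward revision has at least as much effect at the start as at the end.

\begin{lemma}\label{lem:commute}
Let $H=\alpha L^++\beta L^-$ with $\alpha,\beta>0$. If $h$ is increasing and $t\geq0$, then $e^{tH}h$ is increasing and
\[
L^+e^{tH}h\geq e^{tH}L^+h.
\]
\end{lemma}
\begin{IEEEproof}
With $c=(\alpha+\beta)\sum_ic_i$, the function $(H+cI)h$ is a positive combination of the functions $h\circ U_i$ and $h\circ D_i$. So $H+cI$ preserves increasing functions, and hence so does $e^{tH}=e^{-ct}e^{t(H+cI)}$.

Next, for all $i,j$, and $\x$,
\begin{equation}\label{eq:order}
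D_jU_i\x\geq U_iD_j\x.
\end{equation}
For $i\neq j$, the $i$th entries of the two sides are those of $U_i\x$ and $U_iD_j\x$, and $\x\geq D_j\x$. The $j$th entries are those of $D_jU_i\x$ and $D_j\x$, and $U_i\x\geq\x$. The other entries agree. For $i=j$, both sides equal $F_i\x$, because an agent with an increasing protocol is satisfied right after switching.

By \eqref{eq:order}, for increasing $g$, the value of $(L^+L^--L^-L^+)g$ at $\x$ is
\[
\sum_{i,j}c_ic_j\,[g(D_jU_i\x)-g(U_iD_j\x)]\geq0.
\]
Since $e^{(t-s)H}$ is a stochastic matrix for $0\leq s\leq t$,
\begin{multline*}
\frac{d}{ds}\,e^{(t-s)H}L^+e^{sH}h\\
=\beta e^{(t-s)H}(L^+L^--L^-L^+)e^{sH}h\geq0.
\end{multline*}
Integrating over $[0,t]$ completes the proof.
\end{IEEEproof}

Lemma~\ref{lem:commute} concerns fixed rates. When the rates react to the state, the chain need not even preserve increasing functions. To handle such rates, we first identify a worst case by the standard policy improvement argument \cite{BT}.

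Let $\tau$ be the first time at which the state is one-sided. Let $\mathcal P$ be the set of probability vectors $p$ with $c_i\leq p(i)\leq\Lambda c_i$ for all $i$. A \emph{feedback rule} $r$ assigns to each state $\x$ a vector $(r_i(\x))_{i\in\N}\in\mathcal P$ of activation probabilities. Denote by $v_r(\x)$ the expectation of $\tau$ from $\x$ under $r$, which is finite by Lemma~\ref{lem:block}.

\begin{lemma}\label{lem:feedback}
There is a feedback rule $r$ such that $E[\tau]\leq v_r(\x(0))$ for every activation sequence satisfying Assumption~\ref{as:bias}.
\end{lemma}
\begin{IEEEproof}
On the states that are not one-sided, $v_r=(I-M_r)^{-1}\bm1$, where $M_r$ is the transition matrix restricted to those states. So $v_r$ is continuous in $r$, and by compactness some $r$ maximizes $\sum_{\x}v_r(\x)$. For every such state $\x$ and every $p\in\mathcal P$,
\begin{equation}\label{eq:bellman}
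1+\sum_ip(i)\,v_r(F_i\x)\leq v_r(\x).
\end{equation}
Otherwise, using $p$ at $\x$ would give a rule $r'$ for which
\[
v_{r'}-v_r=\sum_{j\geq0}M_{r'}^j(\bm1+M_{r'}v_r-v_r)
\]
is nonnegative and nonzero, a contradiction. By \eqref{eq:bellman}, $(t\wedge\tau)+v_r(\x(t\wedge\tau))$ is a supermartingale under Assumption~\ref{as:bias}. Hence $E[t\wedge\tau]\leq v_r(\x(0))$, and we let $t\to\infty$.
\end{IEEEproof}

We also need two standard facts about relative entropy; see \cite[Appendix~1]{KL}. Let $\mathbb P$ and $\mathbb Q$ be the laws on $[0,R]$ of two finite continuous-time Markov chains with the same initial distribution and the same possible jumps. If jump $i$ has rate $r_i$ under $\mathbb P$ and $\gamma_i$ under $\mathbb Q$, then
\begin{equation}\label{eq:entropy}
\operatorname{Ent}(\mathbb Q|\mathbb P)=E_{\mathbb Q}\int_0^R\sum_i\gamma_i\,\psi(r_i/\gamma_i)\,dt.
\end{equation}
Here $\psi(z)=z-1-\ln z$, and the sum runs over the jumps possible from the state at time $t$. Moreover, for every event $B$ with $\mathbb P(B)>0$,
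\begin{equation}\label{eq:event}
\mathbb Q(B)\ln\frac1{\mathbb P(B)}\leq\operatorname{Ent}(\mathbb Q|\mathbb P)+\ln2.
\end{equation}

The idea of the next proof is as follows. A feedback rule that delays $\tau$ for long has a nearly stationary distribution. Started from that distribution, a chain with a stronger upward bias than the rule can produce must turn a fixed share of its upward switches into a net gain in $w$. This gain is limited, so the chain makes few switches in expectation, and its relative entropy with respect to the actual dynamics is small.

\begin{lemma}\label{lem:key}
If $\Lambda^n\geq e$, then every feedback rule $r$ satisfies
\[
V:=\max_{\x}v_r(\x)\leq4e^3\,\frac{n^2\Lambda^n}{K}.
\]
\end{lemma}
\begin{IEEEproof}
Put $R=n^2/K$ and $\ell=n\ln\Lambda\geq1$. We may assume $V\geq2R\Lambda^n$. Then $\varepsilon:=nR/V\leq n/(2\Lambda^n)$. Bernoulli's inequality $\Lambda^n\geq1+\frac n2(\Lambda^2-1)$ gives
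\begin{equation}\label{eq:eps}
\varepsilon\leq n/2,\qquad(\Lambda^2-1)\varepsilon\leq1.
\end{equation}

\textit{Step 1: A nearly stationary distribution.}
Let the activations occur at the times of a Poisson process of rate one. This does not change the expectation of $\tau$, and it yields a chain $X_t$ with generator
\[
Gh(\x)=\sum_ir_i(\x)\,[h(F_i\x)-h(\x)].
\]
Start the chain at a state $\x^0$ with $v_r(\x^0)=V$, and define a probability distribution $\mu$ through its expectations
\[
\mu(h)=\frac1V\,E\int_0^\tau h(X_s)\,ds.
\]
By Dynkin's formula, whenever $0\leq h\leq n$,
\begin{equation}\label{eq:stationary}
\mu(Gh)=\frac{E[h(X_\tau)]-h(\x^0)}V\geq-\frac nV.
\end{equation}
Let $\mathbb P$ be the law on $[0,R]$ of the same chain started from $\mu$. By the Markov property,
\begin{equation}\label{eq:escape}
\mathbb P(\tau\leq R)=\frac1V\int_0^\infty P_{\x^0}(s<\tau\leq s+R)\,ds\leq\frac RV.
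\end{equation}
After exchanging the names of the two choices if necessary, we may assume $\mu(w)\geq n/2$.

\textit{Step 2: The comparison chain.}
Let $\mathbb Q$ be the law on $[0,R]$ of the chain started from $\mu$ with generator
\[
H=\Lambda^2L^++\Lambda^{-1}L^-.
\]
For increasing $h$, the bounds on $r_i$ give $Gh\leq\Lambda L^+h+L^-h$, and so
\[
Hh\geq(\Lambda^2-1)L^+h+\Lambda^{-1}Gh.
\]
Apply this to $h=e^{tH}w$, which is increasing and takes values in $[0,n]$. Lemma~\ref{lem:commute} and \eqref{eq:stationary} yield
\begin{equation}\label{eq:drift}
\frac d{dt}\,\mu(e^{tH}w)\geq(\Lambda^2-1)\,\mu(e^{tH}L^+w)-\frac nV.
\end{equation}
Let $u$ and $d$ be the expected numbers of upward and downward switches under $\mathbb Q$. As $L^+w(\x)=\sum_{i\in\U(\x)}c_i$, we have
\begin{gather*}
u=\Lambda^2\int_0^R\mu(e^{tH}L^+w)\,dt,\\
u-d=\mu(e^{RH}w)-\mu(w).
\end{gather*}
Integrating \eqref{eq:drift} and using $\mu(w)\geq n/2$ therefore gives
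\begin{equation}\label{eq:counts}
(1-\Lambda^{-2})u-\varepsilon\leq u-d\leq n/2.
\end{equation}
Let $\delta=\mathbb Q(\tau>R)$. Before $\tau$, the set $\U$ is nonempty, so $u\geq\Lambda^2KR\delta=\Lambda^2n^2\delta$. By \eqref{eq:eps} and \eqref{eq:counts}, $(\Lambda^2-1)n^2\delta\leq n$. Since $\Lambda^2-1\geq2\ell/n$, we obtain
\begin{equation}\label{eq:delta}
\delta\leq\frac1{2\ell},\qquad\frac1{1-\delta}\leq1+\frac1\ell.
\end{equation}

\textit{Step 3: Change of measure.}
In \eqref{eq:entropy}, the ratio $r_i/\gamma_i$ lies in $[\Lambda^{-2},\Lambda^{-1}]$ for upward switches and in $[\Lambda,\Lambda^2]$ for downward ones. The function $\psi$ decreases on $(0,1]$ and increases on $[1,\infty)$. Hence
\begin{align*}
\operatorname{Ent}(\mathbb Q|\mathbb P)&\leq u\,\psi(\Lambda^{-2})+d\,\psi(\Lambda^2)\\
&=2(u-d)\ln\Lambda+(\Lambda^2-1)(d-\Lambda^{-2}u).
\end{align*}
By \eqref{eq:counts}, $u-d\leq n/2$ and $d-\Lambda^{-2}u\leq\varepsilon$. So the entropy is at most $\ell+1$ in view of \eqref{eq:eps}. Now apply \eqref{eq:event} to $B=\{\tau\leq R\}$. With \eqref{eq:escape}, \eqref{eq:delta}, and $\ell\geq1$, this gives
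\[
\ln\frac VR\leq(\ell+1+\ln2)\Big(1+\frac1\ell\Big)\leq\ell+3+\ln4,
\]
which is the claimed bound.
\end{IEEEproof}

\begin{theorem}[Equilibration time]\label{th:time}
For every coordinating population, every initial state, and every activation sequence satisfying Assumption~\ref{as:bias},
\[
E[T]\leq440\,\frac{n^2\Lambda^n}K.
\]
\end{theorem}
\begin{IEEEproof}
Assumption~\ref{as:bias} remains valid with $\max\{\Lambda,e^{1/n}\}$ in place of $\Lambda$. So, for a binary population, Lemmas~\ref{lem:feedback} and~\ref{lem:key} give $E[\tau]\leq4e^4n^2\Lambda^n/K$. After $\tau$, there are at most $n$ switches, each with expected waiting time at most $1/K$. As $4e^4<219$, it follows that $E[T]\leq220n^2\Lambda^n/K$. Lemma~\ref{lem:binary} completes the proof.
\end{IEEEproof}

\subsection{Lower bounds}
For any $\Lambda\geq1$, the sequence of Lemma~\ref{lem:adaptive} with $K_t\equiv K=1/(n-1+\Lambda)$ satisfies Assumption~\ref{as:bias} and has $E[T]\geq\Lambda^{\lfloor n/2\rfloor-1}/(2K)$. Hence Theorem~\ref{th:time} fails if $\Lambda^n$ is replaced by $\Lambda^{cn}$ with $c<1/2$, whatever polynomial in $n$ replaces $440n^2$. That sequence observes the state. The next result, proved in the Appendix, shows that an exponential delay is possible without doing so. Its case $\Lambda=1$ shows that the factor $n^2/K$ is needed; for uniform activation on the ring, see also \cite{FMST}.

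\begin{proposition}\label{prop:lower}
Let $n\geq4$, $q=\lfloor n/4\rfloor$, $\Lambda\geq1$, and $K=1/(n-2q+2q\Lambda)$. There is an independent activation sequence with $K\leq p_t(i)\leq\Lambda K$ under which the ring started at $[0,2q)$ satisfies
\[
E[T]\geq\frac{q^2}{4K}\,\Lambda^{q/3-3}.
\]
\end{proposition}

Let $\mathcal T(n,\Lambda)$ be the supremum of $E[T]$ over coordinating populations of $n$ agents, initial states, and activation sequences that satisfy Assumption~\ref{as:bias} for some $c_1=\dots=c_n$.

\begin{corollary}
For all $n\geq48$ and $\Lambda\geq1$,
\[
\tfrac1{250}\,n^3\Lambda^{n/30}\leq\mathcal T(n,\Lambda)\leq440\,n^3\Lambda^{n+1}.
\]
In particular, $\mathcal T(n,\Lambda_n)$ is polynomially bounded in $n$ if and only if $\Lambda_n=1+O(\log n/n)$. The same holds if the supremum is restricted to independent sequences.
\end{corollary}
\begin{IEEEproof}
The probabilities sum to one, so $1/K\leq n\Lambda$, and Theorem~\ref{th:time} gives the upper bound. In Proposition~\ref{prop:lower}, $1/K\geq2q\Lambda$, so $E[T]\geq\frac12q^3\Lambda^{q/3-2}$. For $n\geq48$, we have $q\geq n/5$ and $q/3-2\geq q/6$, which gives the lower bound.
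\end{IEEEproof}

\section{Examples in pairwise network games}
Consider a binary network game in the sense of \cite[Section~IV]{SMR}. Suppose that every agent has a coordination payoff matrix, uses a coordinating tie breaker, and revises by best-response, imitation, or rational imitation. By \cite[Propositions~1 and~5]{SMR}, such a game is a coordinating population. Theorems~\ref{th:threshold} and~\ref{th:time} therefore strengthen \cite[Theorem~2]{SMR} as follows.

\begin{corollary}
Under Assumption~\ref{as:floor}, every such game almost surely equilibrates if $\sum_tK_t^m=\infty$, or if the activations are independent and $\sum_tK_t^k=\infty$. Under Assumption~\ref{as:bias}, its expected equilibration time is at most $440n^2\Lambda^n/K$.
\end{corollary}

None of these guarantees depends on the network or on the sizes of the payoffs. If directed networks are allowed, the ring is itself such a game: agent $i$ best-responds to her only neighbor $i-1$ with the identity payoff matrix. Our lower bounds then apply to this class as well. We make no such claim for undirected networks.

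\section{Conclusion}
We found the exact rate at which a nonincreasing lower bound on the activation probabilities may vanish while all coordinating populations of $n\geq3$ agents still equilibrate almost surely. We also showed that, when each activation probability is at least $K$ and varies within a factor $\Lambda$, the expected equilibration time is $O(n^2\Lambda^n/K)$, whatever the dependence on the past.

For fixed $n$, the ring is a worst case for the first question. Whether it is also a worst case for the second remains open: our bounds place the best constant $c$ in a general estimate of the form $\operatorname{poly}(n)\Lambda^{cn}/K$ between $1/2$ and $1$. Another open problem is to find the exact condition when the agents' lower bounds vanish at different rates.

\begin{thebibliography}{99}
\bibitem{SMR} N. Sakhaei, Z. Maleki, and P. Ramazi, ``Equilibration analysis and control of coordinating decision-making populations,'' arXiv:2201.04185, 2022.
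\bibitem{HR} N. Hasheminejad and P. Ramazi, ``Equilibration of coordinating imitation and best-response dynamics,'' arXiv:2306.03243, 2023.
\bibitem{AGRS} J. Aracena, M. Gadouleau, A. Richard, and L. Salinas, ``Fixing monotone Boolean networks asynchronously,'' \emph{Inf. Comput.}, vol. 274, 104540, 2020.
\bibitem{MRRS} T. Melliti, D. Regnault, A. Richard, and S. Sen\'e, ``On the convergence of Boolean automata networks without negative cycles,'' in \emph{Proc. Automata 2013}, LNCS 8155, pp. 124--138.
\bibitem{FMST} N. Fat\`es, M. Morvan, N. Schabanel, and \'E. Thierry, ``Fully asynchronous behavior of double-quiescent elementary cellular automata,'' Research Report LIP RR-2005-04, 2005.
\bibitem{Mossel} E. Mossel, ``Consensus times for monotone aggregation dynamics,'' arXiv:2609.04468, 2026.
\bibitem{SAJ} G. Shi, B. D. O. Anderson, and K. H. Johansson, ``Consensus over random graph processes: Network Borel--Cantelli lemmas for almost sure convergence,'' arXiv:1112.1336.
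\bibitem{SJJ} G. Shi, M. Johansson, and K. H. Johansson, ``How agreement and disagreement evolve over random dynamic networks,'' arXiv:1208.3398.
\bibitem{SV} M. Santha and U. V. Vazirani, ``Generating quasi-random sequences from semi-random sources,'' \emph{J. Comput. Syst. Sci.}, vol. 33, pp. 75--87, 1986.
\bibitem{ABKLP} Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips, ``Biased random walks,'' \emph{Combinatorica}, vol. 16, pp. 1--18, 1996.
\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, ``An analysis of stochastic shortest path problems,'' \emph{Math. Oper. Res.}, vol. 16, pp. 580--595, 1991.
\bibitem{KL} C. Kipnis and C. Landim, \emph{Scaling Limits of Interacting Particle Systems}. Springer, 1999.
\end{thebibliography}

\appendix
\begin{IEEEproof}[Proof of Proposition~\ref{prop:lower}]
Let $\theta=\ln\Lambda$ and $\nu=K(\Lambda-1)/\theta$, with $\nu=K$ if $\Lambda=1$. Then $K\leq\nu\leq\Lambda K\leq1/2$. At time $t$, assign probability $\Lambda K$ to each of the $2q$ agents
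\[
\lceil\nu t\rceil-j,\quad\lceil\nu t\rceil+2q-j,\qquad j=1,\dots,q,
\]
and probability $K$ to each of the others. These probabilities sum to one.

Define the deviations of the fronts by $y_1=a-\nu t$ and $y_2=b-2q-\nu t$. Both start at zero. Let $T'$ be the first time at which $\max\{|y_1|,|y_2|\}\geq q$. Before $T'$, we have $0<b-a<4q\leq n$, so $T'\leq T$.

Before $T'$, each deviation $y$ moves to $y'=y+\xi-\nu$ in one step, where $\xi\in\{0,1\}$. By construction, the conditional mean $p$ of $\xi$ is $K$ if $y\geq0$ and $\Lambda K$ if $y<0$. Define
\[
\Phi(y)=\int_0^{|y|}(|y|-s)\Lambda^s\,ds.
\]
This function is even and twice continuously differentiable, with $\Phi''(y)=\Lambda^{|y|}$. For $\Lambda>1$, it equals $(\Lambda^{|y|}-1-\theta|y|)/\theta^2$. We claim that, conditionally on the past,
\begin{equation}\label{eq:phi}
E[\Phi(y')]-\Phi(y)\leq\Lambda^3K.
\end{equation}

\textit{Case 1:} $|y|<1$ or $\Lambda=1$. Then $\Phi''\leq\Lambda^2$ between $y$ and $y'$, and $\Phi'(y)(p-\nu)\leq0$. By Taylor's theorem, the left side of \eqref{eq:phi} is at most
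\[
\tfrac12\Lambda^2E[(\xi-\nu)^2]\leq\tfrac12\Lambda^2(p+\nu^2)\leq\Lambda^3K.
\]

\textit{Case 2:} $|y|\geq1$ and $\Lambda>1$. Then $y'$ has the same sign as $y$. With $z=\theta\nu=K(\Lambda-1)$, the expectation of $\Lambda^{|y'|-|y|}$ is $e^{-z}(1+z)$ for $y>0$ and $e^z(1-z)$ for $y<0$. Both are at most one. So the left side of \eqref{eq:phi} is at most
\[
|p-\nu|/\theta\leq K(\Lambda-1)/\theta=\nu\leq\Lambda^3K.
\]

This proves \eqref{eq:phi}. By Theorem~\ref{th:time}, $E[T']<\infty$, and the deviations are bounded up to time $T'$. Optional stopping applied to $\Phi(y_1)+\Phi(y_2)-2\Lambda^3Kt$ thus yields
\[
\Phi(q)\leq2\Lambda^3K\,E[T'].
\]
Finally, the density $2(q-s)/q^2$ on $[0,q]$ has mean $q/3$, so Jensen's inequality gives $\Phi(q)\geq\frac12q^2\Lambda^{q/3}$. Since $T\geq T'$, the proof is complete.
\end{IEEEproof}

\end{document}
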